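# Best Arm Identification with Minimal Regret under Minimal Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Tan and Jin showed that identifying the best arm with error probability δ costs regret $(1+o(1))I^*\log(1/\delta)$, where $I^*$ is the Lai–Robbins constant. They assume stationary rewards from a known exponential family. We determine how far these assumptions can be relaxed before the constant grows. Let the reward distributions change arbitrarily over time, and forbid recommending an arm that is no better than some other arm in every round. We find the exact minimal regret for every notion of "better" that includes first-order stochastic dominance. For nonnegative rewards, it equals $I^*$ on all exponential families if and only if the notion implies the Laplace transform order. One algorithm then attains it without knowing the family. Among utility-based notions that do not depend on units of measurement, the loss is either zero or an unbounded factor, according to whether a worse worst case is ever accepted. On the real line, first-order dominance is the only such notion under which identification is possible at all.

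## 1 Introduction

In best arm identification (BAI) with minimal regret, an agent must name the best of $K$ arms with error probability at most δ, and pays the suboptimality gap of each arm it pulls. Yang, Tan and Jin (2026) introduced the problem. They proved that the optimal expected regret is asymptotic to $I^*\log(1/\delta)$ and that their algorithm DKL-UCB attains it.

The error guarantee of DKL-UCB requires stationary rewards from an exponential family given in advance. In a clinical trial, their motivating application, outcome distributions are not known and the patient population drifts. One would like an error guarantee that survives both, with regret that is still $I^*\log(1/\delta)$ when the data do come from an exponential family. We ask how much protection is available at that price.

**Main contributions.**

(i) In Section 3 we lower bound the regret under an arbitrary dominance relation between time-varying arms (Theorem 2). For nonnegative rewards, the Laplace transform order is the largest relation for which the constant remains $I^*$. Admitting even one more pair of distributions increases it (Theorem 3).

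(ii) For utility orders that are invariant under changes of units, we prove a dichotomy (Theorem 4). With nonnegative rewards, either nothing is lost, or a factor of order at least $n$ is lost on binomial arms with $n$ trials. With real rewards, either the order is first-order dominance, or identification is impossible. These lower bounds hold even without drift.

(iii) In Sections 4 and 5 we match the lower bound. In particular, $I^*$ is attainable with no knowledge of the family and with an error guarantee that holds under drift. Any sample complexity of order $\omega(\log(1/\delta))$ suffices.

(iv) In Section 6 we give a model in which regret minimization still has constant $I^*$ but identification is impossible. So the agreement between the two problems noted by Yang et al. can fail.

**Related work.** Degenne et al. (2019) and Qin and Russo (2024) also combine regret with identification, for stationary arms from a known class. In regret minimization, Chan (2020) and Baudry et al. (2020) attain the bound of Lai and Robbins (1985) without knowing the exponential family. They do not give a stopping rule with a uniform error guarantee. When bounded arms are compared only through their means, the constant is known to be larger (Honda and Takemura, 2010). Without tail restrictions, means cannot be compared at all (Bahadur and Savage, 1956; Agrawal et al., 2020). Theorem 4 determines exactly which invariant orders behave in these two ways.

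The closest general result is due to Degenne and Serré (2026). They characterize the sample complexity of identification in stationary models through a max–min game over e-variables. Our Theorems 2 and 6 are a counterpart for regret under drift, and likewise use the numeraire of Larsson et al. (2025). Zierahn et al. (2026) use randomized sampling to bound sample complexity under shifting means. Arnold et al. (2026) construct sequential tests for given stochastic orders, including the Laplace order of Fishburn (1980). To our knowledge, the boundaries in Theorems 3 and 4 are new.

We borrow three further ideas. Betting on a randomized assignment appears in Duan et al. (2022). Estimating a design and then verifying it goes back to Kiefer and Sacks (1963). The role of convexity against a time-varying opponent is familiar from Brandão et al. (2020).

## 2 Problem Setup and Preliminaries

**Instances.** Rewards lie in $\mathcal X$, which is $[0,1]$, $[0,\infty)$ or $\mathbb R$. A *law* is a distribution on $\mathcal X$ with finite variance. An *exponential family* is a set of nondegenerate laws proportional to $e^{\theta x}\rho(dx)$ for a common measure ρ. An *instance* $\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge2$ laws from one family, with means $\mu_1>\max_{i>1}\mu_i$. The agent does not know which arm is arm 1. Put $\Delta_i=\mu_1-\mu_i$ and
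$$I^*(\nu)=\sum_{i>1}\frac{\Delta_i}{\mathrm{KL}(\nu_i,\nu_1)}.$$

A possibly randomized algorithm pulls arm $A_t$ in round $t$ and observes $X_t$. It stops at time τ and recommends $i_{\rm out}$. If $N_i(t)$ counts the pulls of arm $i$, its regret on ν is $R(\tau)=\sum_i\Delta_iN_i(\tau)$.

**Models and safety.** Let $\mathcal M_{\rm st}$ denote first-order dominance: the pairs of laws $(P,Q)$ with $Q(X\le t)\le P(X\le t)$ for all $t$. A *model* is any set $\mathcal M\supseteq\mathcal M_{\rm st}$ of pairs of laws. We read $(P,Q)\in\mathcal M$ as "$Q$ is at least as good as $P$".

An *environment* assigns an arbitrary law $\nu_{i,t}$ to each arm $i$ and round $t$, and rewards are drawn independently. Arm $i$ is *dominated* if some $j\neq i$ has $(\nu_{i,t},\nu_{j,t})\in\mathcal M$ for every $t$. Throughout, $0<\delta<1/2$.

**Definition 1.** An algorithm is *δ-safe* for $\mathcal M$ if $\mathbb P(\tau<\infty,\ i_{\rm out}\text{ is dominated})\le\delta$ in every environment.

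In an instance, arm 1 dominates all other arms in the first order. A δ-safe algorithm that stops on all instances is therefore δ-PAC for every exponential family at once. Ties count as errors. This agrees with the δ-PAC property, which by continuity already forbids recommending a given one of two identical arms with probability above δ. Safety is required in all environments, while regret is measured on instances.

**Stochastic orders.** Let $U$ be a set of nondecreasing functions of at most linear growth. It generates the *utility order*
$$\mathcal M_U=\{(P,Q):\mathbb E_Pu\le\mathbb E_Qu\text{ for all }u\in U\}$$
(Müller, 1997), which is a model. The order is *unit-free* if it is preserved when both laws are transformed by a map $x\mapsto ax+c$, $a>0$, that sends $\mathcal X$ into itself. For nonnegative rewards, the *Laplace order* is
$$\mathcal M_{\rm L}=\{(P,Q):\mathbb E_Qe^{-bX}\le\mathbb E_Pe^{-bX}\text{ for all }b>0\}.$$
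It is a unit-free utility order and contains second-order dominance.

**Other notation.** We write $\mathrm{kl}$ for the binary relative entropy, and $\overline{\mathcal M}$ for the closure in total variation of the convex hull of $\mathcal M$.

## 3 Lower Bounds

A *bet* for $\mathcal M$ is a pair $(f,g)$ of positive measurable functions, bounded away from zero, such that
$$\mathbb E_Pf+\mathbb E_Qg\le1\quad\text{for all }(P,Q)\in\mathcal M.\tag{1}$$
Taking $P=Q$ to be a point mass shows that $f+g\le1$. For an integer $m\ge1$, define
$$G_i(m,f,g)=m\,\mathbb E_{\nu_1}\log\frac{(m+1)f}{m}+\mathbb E_{\nu_i}\log\big((m+1)g\big).\tag{2}$$
This is the evidence gained per pull of arm $i$ when arm 1 is pulled $m$ times as often. Let $D_i$ be its supremum over all $m$ and all bets, and put
$$I_{\mathcal M}(\nu)=\sum_{i>1}\frac{\Delta_i}{D_i}.$$
Constant bets give $D_i\ge0$, and Lemma 9 in Appendix A gives $D_i\le\mathrm{KL}(\nu_i,\nu_1)$. Hence $I^*\le I_{\mathcal M}\le\infty$.

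**Theorem 2 (Lower bound for every model).** Suppose an algorithm is δ-safe for $\mathcal M$ and stops almost surely on the instance ν. Then $I_{\mathcal M}(\nu)<\infty$ and
$$\mathbb E_\nu R(\tau)\ge I_{\mathcal M}(\nu)\,\mathrm{kl}(1-\delta,\delta).$$

The proof is in Appendix B. The bound applies even to algorithms tuned to ν, and Section 5 shows that it is asymptotically tight. The question is therefore when $I_{\mathcal M}=I^*$.

**Theorem 3 (The Laplace order is the boundary).** Let $\mathcal X$ be $[0,1]$ or $[0,\infty)$, and let $\mathcal M$ be any model. Then $I_{\mathcal M}(\nu)=I^*(\nu)$ for every instance ν if and only if $\mathcal M\subseteq\mathcal M_{\rm L}$.

No convexity, transitivity or invariance is assumed. The proof, in Appendix C, turns any one pair outside $\mathcal M_{\rm L}$ into an explicit instance with an explicit loss.

One might hope that a model slightly beyond the boundary costs only slightly more. For unit-free utility orders this is false. Say that $\mathcal M$ *respects worst cases* if $\min\operatorname{supp}Q\ge\min\operatorname{supp}P$ whenever $(P,Q)\in\mathcal M$.

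**Theorem 4 (Dichotomy).** Let $\mathcal M$ be a unit-free utility order.

(a) Let $\mathcal X$ be $[0,1]$ or $[0,\infty)$. If $\mathcal M$ respects worst cases, then $\mathcal M\subseteq\mathcal M_{\rm L}$, so $I_{\mathcal M}=I^*$. Otherwise there are $0<x<y<1$ and $c>0$ with the following property. For all large $n$, the instance with $\nu_1=\mathrm{Bin}(n,y)/n$ and $\nu_i=\mathrm{Bin}(n,x)/n$ for $i>1$ satisfies
$$I_{\mathcal M}(\nu)\ge c\,n\,I^*(\nu).$$

(b) Let $\mathcal X=\mathbb R$. If $\mathcal M=\mathcal M_{\rm st}$, then $I_{\mathcal M}=I^*$. Otherwise $I_{\mathcal M}(\nu)=\infty$ for every instance, so no δ-safe algorithm stops almost surely on any instance.

The proof is in Appendix D. The table applies the theorem to standard orders. In its middle column, an unbounded loss may be infinite.

| Order (nondecreasing utilities) | Nonnegative rewards | Real rewards |
|---|---|---|
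| First-order (all) | $I^*$ | $I^*$ |
| Second-order (concave) | $I^*$ | impossible |
| Almost first-order (slopes in $[1,C]$; Leshno and Levy, 2002) | unbounded loss | impossible |
| Increasing convex (convex) | unbounded loss | impossible |
| Means (linear) | unbounded loss | impossible |

Each of the last three orders prefers a Bernoulli law with mean near 1 to the constant $1/2$, so none respects worst cases.

**Remark 5.** For utility orders, the negative conclusions of Theorems 3 and 4 also apply to algorithms that are safe only in stationary environments. See the end of Appendix D.

## 4 The Bet-and-Stop Algorithm

A *dictionary* is a sequence of triples $(m_k,f_k,g_k)$, where $m_k$ is a positive integer and $(f_k,g_k)$ is a bet. By inserting copies of $(1,\frac12,\frac12)$, we arrange that $m_k\le k$ and $f_k,g_k\ge1/(2k)$. The dictionary is *complete* for ν if $\sup_kG_i(m_k,f_k,g_k)=D_i$ for all $i>1$.

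Two dictionaries involve no knowledge of the family. The dictionary $\mathcal D_{\rm st}$ lists the triples $(m,1-h,h)$ with
$$h(x)=\varepsilon+\min\{ce^{-bx},\tfrac12\},\tag{3}$$
for all integers $m\ge1$ and rational $b,c>0$ and $\varepsilon\in(0,\frac14)$. For nonnegative rewards, $\mathcal D_{\rm L}$ keeps only the triples with $c\le\frac12$.

The algorithm also uses a nondecreasing, unbounded, integer-valued function $M$ on $[1,\infty)$ with $1\le M(\ell)\le\ell^{1/20}$. It may grow arbitrarily slowly.

**Algorithm 1 (Bet-and-Stop).** For epochs $r=1,2,\dots$, set $\ell=r\log(2/\delta)$ and $M=M(\ell)$, and do the following with fresh samples.

1. *Pilot.* Pull each arm $\lceil\sqrt\ell\,\rceil$ times. Let $a$ be an arm with the largest empirical mean.
2. *Choice of bets.* For each $j\ne a$, estimate (2) using the empirical laws of arms $a$ and $j$ in place of $\nu_1$ and $\nu_i$. Among the first $M$ triples, choose one with the largest estimate, and call that estimate $\hat D_j$. If some $\hat D_j<4/M$, go to the next epoch.
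3. *Comparisons.* For each $j\neq a$, with chosen triple $(m,f,g)$, play
$$T_j=\big\lceil(m+1)\ell/(\hat D_j-3/M)\big\rceil$$
rounds. In each round, with probability $1/(m+1)$ pull $j$ and score $\log((m+1)g(X_t))$. Otherwise pull $a$ and score $\log((m+1)f(X_t)/m)$. Let $Z_j$ be the total score.
4. *Stopping.* If every $Z_j\ge\ell$, stop and recommend $a$.

Randomization is necessary. If a deterministic algorithm stops after seeing $x_1,\dots,x_s$, then it errs in the environment where every arm pays $x_t$ in round $t$.

## 5 Theoretical Analysis of Bet-and-Stop

### 5.1 Main Results

**Theorem 6.** With any dictionary of bets for $\mathcal M$, Bet-and-Stop is δ-safe for $\mathcal M$. If the dictionary is complete for ν and $I_{\mathcal M}(\nu)<\infty$, then $\mathbb E_\nu\tau<\infty$ for every δ, and as $\delta\to0$,
$$\frac{\mathbb E_\nu R(\tau)}{\log(1/\delta)}\to I_{\mathcal M}(\nu),\qquad \mathbb E_\nu\tau=O\big(M(\log(2/\delta))\log(1/\delta)\big).$$

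By Lemma 10, every model and family admit a dictionary that is complete for all instances of that family. Thus $I_{\mathcal M}$ is the exact constant for every model. The same lemma shows that $\mathcal D_{\rm st}$ and $\mathcal D_{\rm L}$ attain $I^*$ on all families simultaneously. Combining Theorems 2, 3, 4 and 6 gives the following.

**Corollary 7.** For nonnegative rewards and any model $\mathcal M$, these are equivalent:

1. One algorithm, given δ, is δ-safe for $\mathcal M$, and on every instance of every exponential family it stops with expected regret $(I^*+o(1))\log(1/\delta)$.
2. $\mathcal M\subseteq\mathcal M_{\rm L}$.

For a unit-free utility order, they are also equivalent to each of these:

3. $\mathcal M$ respects worst cases.
4. Statement 1 holds with regret at most $(CI^*+o(1))\log(1/\delta)$, for some $C$ independent of the instance.

Yang et al. proved that attaining $I^*$ requires $\omega(\log(1/\delta))$ samples, and that DKL-UCB uses $o(\log(1/\delta)(\log\log(1/\delta))^2)$. Since $M$ may grow arbitrarily slowly, their lower bound cannot be raised, even under our stronger error requirement.

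### 5.2 Technical Challenges and Proof Outline

Pulls of the best arm are free, so $m$ can be large. The most informative bet against arm $i$ then has $g$ proportional to $d\nu_i/d\nu_1$. In every exponential family this ratio is a multiple of some $e^{-bx}$. The Laplace order is exactly the condition under which all these bets are valid.

For Theorem 2, the usual change of measure needs a hardest alternative, which an arbitrary model may not contain. We construct one from sub-probability measures and substitute it into the error guarantee one round at a time.

For Theorem 4, a small violation of an order must be amplified. We average the violating pair over changes of units and cancel the mass that the two averages share. On the half-line, a power-law average turns a violation at one exponent $b$ into a violation of worst cases. On the real line, a log-uniform average turns one crossing of distribution functions into an approximation of any pair whatsoever.

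## 6 Discussion: Comparison to Regret Minimization

Yang et al. observe that $I^*$ governs both their problem and regret minimization, and leave this connection for further study. One implication is immediate. Running Bet-and-Stop with $\delta=1/T$ and then committing gives regret at most $(I_{\mathcal M}+o(1))\log T$ over $T$ rounds. The converse fails.

**Proposition 8.** Let $\mathcal X=\mathbb R$ and $K=2$, and let $\mathcal M$ be second-order dominance. There is a policy, given the horizon $T$, with two properties:

- Its regret is $O(\log^2T)$ on every stationary pair of arms that have distinct means and are ordered by $\mathcal M$.
- Its regret is at most $(I^*+o(1))\log T$ on every unit-variance Gaussian instance.

However, no δ-safe algorithm stops almost surely on any of these Gaussian instances, even if safety is required only in stationary environments.

The proof is in Appendix F. A regret minimizer needs to notice a non-Gaussian tail only eventually, for each fixed law. An identification algorithm must exclude all such tails at one finite time.

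## 7 Conclusions and Future Work

The constant $I^*$ requires neither a known family nor an error guarantee that relies on stationarity. For nonnegative rewards it extends exactly to the Laplace order. Among unit-free utility orders on the real line it extends exactly to first-order dominance.

Our upper bounds are asymptotic, and under drift we guarantee only safety. Finite-δ upper bounds and the optimal regret on drifting environments remain open.

## Appendix A. Auxiliary Results

We use the following theorem of Larsson et al. (2025, Definition 2.1 and Theorem 2.6). Let $\mathcal N$ be any set of probability measures on a measurable space, and let $\mathbb A$ be a probability measure on it. An *e-variable* is a nonnegative measurable function with mean at most 1 under every member of $\mathcal N$. Then there is an e-variable $E^*$, positive $\mathbb A$-almost surely, such that $\mathbb E_{\mathbb A}[E/E^*]\le1$ for every e-variable $E$. It is called the *numeraire*. In our application all e-variables are bounded.

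**Lemma 9.** If $(\nu_1,Q)\in\overline{\mathcal M}$, then $D_i\le\mathrm{KL}(\nu_i,Q)$.

*Proof.* Bets are bounded, so (1) extends to $\overline{\mathcal M}$. Thus $s=\mathbb E_{\nu_1}f$ and $s'=\mathbb E_Qg$ satisfy $s+s'\le1$. Jensen's inequality gives $\mathbb E_{\nu_1}\log f\le\log s$ and $\mathbb E_{\nu_i}\log g\le\mathrm{KL}(\nu_i,Q)+\log s'$. Since $\log z\le z-1$,
$$G_i(m,f,g)-\mathrm{KL}(\nu_i,Q)\le\big((m+1)s-m\big)+\big((m+1)s'-1\big)\le0.\qquad\blacksquare$$

**Lemma 10.** (a) The dictionaries $\mathcal D_{\rm st}$ and $\mathcal D_{\rm L}$ consist of bets for $\mathcal M_{\rm st}$ and $\mathcal M_{\rm L}$ respectively. For every instance, the supremum of $G_i$ over either dictionary is $\mathrm{KL}(\nu_i,\nu_1)$.

(b) For every model and family, some dictionary is complete for all instances of the family.

*Proof.* (a) The pair $(1-h,h)$ satisfies (1) exactly when $\mathbb E_Qh\le\mathbb E_Ph$ throughout the model. This holds for $\mathcal M_{\rm st}$ because $h$ is nonincreasing. It holds for $\mathcal M_{\rm L}$ when $c\le\frac12$, because then $h=\varepsilon+ce^{-bx}$ for $x\ge0$.

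Write $\varphi=d\nu_i/d\nu_1=Be^{-bx}$, where $b>0$, and let $h_m=\min\{\varphi/(m+1),\frac12\}$. By monotone convergence,
$$\mathbb E_{\nu_i}\log((m+1)h_m)\to\mathrm{KL}(\nu_i,\nu_1).$$
The function $-m\log(1-h_m)$ lies in $[0,2\varphi]$ and tends pointwise to φ. So the first term of (2), with $f=1-h_m$, tends to $1-\mathbb E_{\nu_1}\varphi=0$.

For large $m$, the function $h_m$ has the form (3) with $\varepsilon=0$ and $c=B/(m+1)<\frac12$. For fixed $m$, $G_i$ is continuous in $(\varepsilon,b,c)$ at this point. Indeed, $\log(1-h)$ is bounded and $|\log h|\le C(1+|x|)$ locally uniformly in the parameters. Rational parameters therefore suffice. Lemma 9 with $Q=\nu_1$ gives the reverse inequality.

(b) Fix a member $\nu_0$ of the family. For each $k$, the bets with $f,g\ge1/k$ form a subset of the separable space $L^1(\nu_0)^2$. Choose a countable dense subset of each, and combine these bets with all $m$. Members of the family are mutually absolutely continuous, so convergence in $L^1(\nu_0)$ implies convergence in probability under each of them. Bounded convergence gives completeness. ∎

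## Appendix B. Proof of Theorem 2

Fix $i>1$ and integers $m,T\ge1$. Let $E=\{\tau\le T,\ i_{\rm out}=1\}$.

**Step 1: a hardest alternative.** Associate with each pair $(P,Q)$ the distribution on $\{0,1\}\times\mathcal X$ that draws $(0,X\sim P)$ with probability $m/(m+1)$, and $(1,X\sim Q)$ otherwise. Let $\mathcal N$ correspond to $\mathcal M$, and $\mathbb A$ to $(\nu_1,\nu_i)$. The e-variables are the pairs $((m+1)f/m,\ (m+1)g)$ with $f,g\ge0$ satisfying (1). In particular, $f+g\le1$.

Let $(f^*,g^*)$ represent the numeraire, and define
$$r_1=\frac m{(m+1)f^*},\qquad r_i=\frac1{(m+1)g^*},\qquad P^*=r_1\nu_1,\qquad Q^*=r_i\nu_i.$$
The numeraire property says that
$$\int f\,dP^*+\int g\,dQ^*\le1\quad\text{for all }f,g\ge0\text{ satisfying (1)}.\tag{4}$$
The choices $(f,g)=(1,0)$ and $(0,1)$ show that $P^*$ and $Q^*$ have mass at most 1.

For $a\in\{1,i\}$, put $d_a=-\mathbb E_{\nu_a}\log r_a$. This is finite, since $r_a$ is integrable and bounded away from zero. It is nonnegative by Jensen's inequality. The bets $(1-\varepsilon)(f^*,g^*)+\varepsilon(\frac12,\frac12)$ have $G_i\ge md_1+d_i+(m+1)\log(1-\varepsilon)$. Letting $\varepsilon\to0$ gives
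$$md_1+d_i\le D_i.\tag{5}$$

**Step 2: substitution.** In round $t\le T$, give arms 1 and $i$ the laws $(P_t,Q_t)$, and leave the other arms as in ν. The probability of $E$ is
$$\Lambda=\sum_{s\le T}\ \sum_{a_1,\dots,a_s}\int k_s(a_1,x_1,\dots,a_s,x_s)\prod_{t\le s}\nu_{a_t,t}(dx_t).$$
Here $k_s\in[0,1]$ is the probability that the algorithm, when fed these rewards, makes these pulls and then stops and recommends arm 1. The same formula defines Λ for sub-probability measures.

Safety gives $\Lambda\le\delta$ whenever all the pairs lie in $\mathcal M$. We show by induction on $t$ that the bound persists when the first $t$ pairs equal $(P^*,Q^*)$ and the rest lie in $\mathcal M$.

Fix the pairs in all rounds except $t$. Then $\Lambda=c+\int f\,dP_t+\int g\,dQ_t$ for a constant $c\ge0$ and bounded measurable $f,g\ge0$. By the induction hypothesis, this is at most δ for all $(P_t,Q_t)\in\mathcal M$. Hence $c\le\delta$, and $(f,g)/(\delta-c+\varepsilon)$ satisfies (1) for each $\varepsilon>0$. By (4), $\Lambda\le\delta+\varepsilon$ at $(P_t,Q_t)=(P^*,Q^*)$. Letting $\varepsilon\to0$ completes the induction.

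Set $r_a=1$ for the remaining arms, and let $W=\prod_{t\le\tau\wedge T}r_{A_t}(X_t)$. The case $t=T$ states that $p':=\mathbb E_\nu[W\mathbf 1_E]\le\delta$.

**Step 3: change of measure.** We argue as in Kaufmann et al. (2016). Let $p=\mathbb P_\nu(E)$ and $n_a=\mathbb E_\nu N_a(\tau\wedge T)$. Since $W$ is a stopped nonnegative supermartingale, $\mathbb E_\nu W\le1$. Applying Jensen's inequality on $E$ and on its complement gives
$$n_1d_1+n_id_i=\mathbb E_\nu[-\log W]\ge\mathrm{kl}(p,p').$$
Safety and almost sure stopping give $\lim_{T\to\infty}p\ge1-\delta$. For large $T$, therefore, $p>\delta$ and $\mathrm{kl}(p,p')\ge\mathrm{kl}(p,\delta)>0$.

The numbers $n_1$, $n_i$ and $p$ do not depend on $m$. Given $y>n_i$, choose $m\ge n_1/y$. Then (5) yields $yD_i\ge\mathrm{kl}(p,\delta)$. Letting $y\downarrow n_i$ and then $T\to\infty$ shows that $D_i>0$ and
$$\mathbb E_\nu N_i(\tau)\ge\mathrm{kl}(1-\delta,\delta)/D_i.$$
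Multiply by $\Delta_i$ and sum over $i$. ∎

## Appendix C. Proof of Theorem 3

If $\mathcal M\subseteq\mathcal M_{\rm L}$, then $\mathcal D_{\rm L}$ consists of bets for $\mathcal M$. Lemmas 9 and 10 give $D_i=\mathrm{KL}(\nu_i,\nu_1)$.

Conversely, suppose that $(P,Q)\in\mathcal M$ and $\mathbb E_Qe^{-bX}>\mathbb E_Pe^{-bX}$ for some $b>0$. Let $\nu_1=(P+Q)/2$, which is nondegenerate because $P\neq Q$. For all $i>1$, let $\nu_i$ be proportional to $e^{-bx}\nu_1(dx)$. This is an instance.

The density $v=d(Q-P)/d\nu_1$ lies in $[-2,2]$, and
$$\gamma:=\mathbb E_{\nu_i}v=2\,\frac{\mathbb E_Qe^{-bX}-\mathbb E_Pe^{-bX}}{\mathbb E_Qe^{-bX}+\mathbb E_Pe^{-bX}}\in(0,2).$$
Put $\eta=\gamma/8$ and $Q'=\nu_1+\eta(Q-P)$. Then
$$(\nu_1,Q')=\eta(P,Q)+(\tfrac12-\eta)(P,P)+\tfrac12(Q,Q)\in\overline{\mathcal M}.$$
Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, Lemma 9 gives
$$D_i\le\mathrm{KL}(\nu_i,\nu_1)-\mathbb E_{\nu_i}\log(1+\eta v)\le\mathrm{KL}(\nu_i,\nu_1)-\eta\gamma+4\eta^2=\mathrm{KL}(\nu_i,\nu_1)-\frac{\gamma^2}{16}.$$
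Hence $I_{\mathcal M}(\nu)>I^*(\nu)$. ∎

## Appendix D. Proof of Theorem 4

Write $\mathcal M=\mathcal M_U$. We use two properties. First, whether $(P,Q)\in\mathcal M$ depends only on $Q-P$, up to positive multiples. Second, by Fubini's theorem, membership is preserved by an independent random increasing affine self-map of $\mathcal X$ with bounded coefficients.

**Part (a), when $\mathcal M$ respects worst cases.** Suppose for contradiction that $(P,Q)\in\mathcal M$ and $\int e^{-bx}\,d(Q-P)>0$ for some $b>0$. By bounded convergence, there is $\alpha\ge b$ with
$$s:=\int(1+bx/\alpha)^{-\alpha}\,d(Q-P)>0.$$
Let $S$ have density $\alpha2^\alpha z^{\alpha-1}$ on $(0,\frac12)$. The map $x\mapsto S(1+bx/\alpha)$ sends $\mathcal X$ into itself, so the images $P',Q'$ of $P,Q$ form a pair in $\mathcal M$.

For fixed $x\ge0$, the variable $S(1+bx/\alpha)$ has density $\alpha2^\alpha z^{\alpha-1}(1+bx/\alpha)^{-\alpha}$ at every $z\in(0,\frac12)$. Thus $Q'-P'$ is absolutely continuous, and its density on $(0,\frac12)$ is $\alpha2^\alpha z^{\alpha-1}s>0$.

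Let $Q''$ and $P''$ be the normalized positive and negative parts of $Q'-P'$. Then $(P'',Q'')\in\mathcal M$. But $\min\operatorname{supp}Q''=0$ and $\min\operatorname{supp}P''\ge\frac12$, a contradiction. So $\mathcal M\subseteq\mathcal M_{\rm L}$, and Theorem 3 applies.

**Part (a), when it does not.** Take $(P,Q)\in\mathcal M$ with $\min\operatorname{supp}Q<z_2:=\min\operatorname{supp}P$. After rescaling if necessary, $z_2\le1$. Choose
$$\min\operatorname{supp}Q<z_1<x<y<z_2.$$
Write $Q=pQ_0+(1-p)Q_1$, with $0<p<1$ and $Q_0$ supported on $[0,z_1]$. Every $u\in U$ is nondecreasing, so
$$u(z_2)\le\mathbb E_Pu\le\mathbb E_Qu\le p\,u(z_1)+(1-p)\mathbb E_{Q_1}u.$$

Consider the binomial instance in the theorem. Let $\nu_i'$ be $\nu_i$ conditioned on $[z_1,1]$, and put $H=p\nu_i'+(1-p)Q_1$. The last display gives $\mathbb E_Hu\ge u(z_2)$. With $w=\nu_1([0,z_2])$, define
$$Q^{(n)}=\nu_1+\tfrac12\big(wH-\nu_1|_{[0,z_2]}\big).$$
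This law replaces mass of utility at most $u(z_2)$ by mass of average utility at least $u(z_2)$. Hence $(\nu_1,Q^{(n)})\in\mathcal M$.

On $[z_1,1]$ we have $Q^{(n)}\ge(wp/2)\nu_i$. Everywhere, $Q^{(n)}\ge\nu_1/2$ and $d\nu_i/d\nu_1\le((1-x)/(1-y))^n$. Hoeffding's inequality gives $\nu_i([0,z_1))\le e^{-2n(x-z_1)^2}$. By Lemma 9,
$$D_i\le\mathrm{KL}(\nu_i,Q^{(n)})\le\log\frac2{wp}+e^{-2n(x-z_1)^2}\Big(\log2+n\log\frac{1-x}{1-y}\Big).$$
Since $w\to1$, the right side tends to $\log(2/p)$. Meanwhile $\mathrm{KL}(\nu_i,\nu_1)=n\,\mathrm{kl}(x,y)$, which proves the claim.

**Part (b).** The case $\mathcal M=\mathcal M_{\rm st}$ follows from Lemmas 9 and 10. Otherwise, some $(P,Q)\in\mathcal M$ has $Q(X\le t)>P(X\le t)$ for some $t$. By right continuity we may take $t$ to be an atom of neither law, and by translation we may take $t=0$. Put $\kappa=Q(X<0)-P(X<0)>0$.

Let $A$ and $B$ be arbitrary laws on $[-k,k]$. Let $S=ke^{NV}$, with $V$ uniform on $[0,1]$, and let $\lambda^\pm$ be the laws of $\pm S$. The images $P_N,Q_N$ of $P,Q$ under $x\mapsto Sx$ form a pair in $\mathcal M$.

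For $x\ne0$, the law of $Sx$ is within total variation distance $\min\{1,|\log|x||/N\}$ of $\lambda^{\operatorname{sign}x}$. By dominated convergence,
$$(Q_N-P_N)/\kappa=\lambda^--\lambda^++\sigma_N,$$
where the positive and negative parts $\sigma_N^\pm$ have a common mass $w_N\to0$ and finite second moments.

For $u\in U$, monotonicity gives $\mathbb E_{\lambda^-}u\le\mathbb E_Bu$ and $\mathbb E_{\lambda^+}u\ge\mathbb E_Au$. Therefore $\int u\,d(B-A+\sigma_N)\ge0$, which means that
$$\Big(\frac{A+\sigma_N^-}{1+w_N},\ \frac{B+\sigma_N^+}{1+w_N}\Big)\in\mathcal M.$$
Letting $N\to\infty$ gives $(A,B)\in\overline{\mathcal M}$. Compactly supported laws are dense in total variation, so $\overline{\mathcal M}$ contains every pair of laws, including $(\nu_1,\nu_i)$. Lemma 9 gives $D_i=0$, and Theorem 2 finishes the proof. ∎

**Proof of Remark 5.** Each negative conclusion above came from a pair $(\nu_1,Q)\in\overline{\mathcal M}$ with $\mathrm{KL}(\nu_i,Q)<\infty$. A utility order is convex, so this pair is a limit in total variation of pairs in $\mathcal M$. In a stationary environment, the probability of $\{\tau\le T,\ i_{\rm out}=1\}$ is continuous under such limits. Stationary safety thus bounds it by δ when arm $i$ has law $Q$.

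Now repeat Step 3 of Appendix B with $r_1=1$, and with $r_i$ the density of the part of $Q$ that is absolutely continuous with respect to $\nu_i$. This gives $\mathrm{KL}(\nu_i,Q)>0$ and $\mathbb E_\nu N_i(\tau)\ge\mathrm{kl}(1-\delta,\delta)/\mathrm{KL}(\nu_i,Q)$, which is all that those conclusions require. ∎

## Appendix E. Proof of Theorem 6

**Safety.** Fix an environment and condition on the history through Step 2 of an epoch. Suppose that $a$ is dominated, by arm $j$ say. In each round $t$ of their comparison, the exponential of the score has conditional mean
$$\mathbb E_{\nu_{a,t}}f+\mathbb E_{\nu_{j,t}}g\le1.$$
By Markov's inequality, $Z_j\ge\ell$ has probability at most $e^{-\ell}$. Summing over epochs bounds the error probability by $\sum_{r\ge1}(\delta/2)^r\le\delta$.

**One epoch.** Fix ν. Below, $C$ denotes constants that do not depend on δ or $r$. An epoch lasts at most $CM^2\ell\le C\ell^{11/10}$ rounds. Every score, and each of $\log f_k$ and $\log g_k$ for $k\le M$, is bounded in absolute value by $\log(2M)\le M$.

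Call the pilot *accurate* if, for every arm and every $k\le M$, the empirical means of $X$, $\log f_k(X)$ and $\log g_k(X)$ are within $M^{-2}$ of their expectations. There are $K(2M+1)$ such averages. By Chebyshev's inequality, accuracy fails with probability at most $CM^7/\sqrt\ell\le C\ell^{-3/20}$.

Let $D_j(M)$ be the maximum of $G_j$ over the first $M$ triples. Completeness gives $D_j(M)\uparrow D_j>0$. For large ℓ, an accurate pilot has $a=1$ and estimates each $G_j$ to within $2/M$. Therefore
$$0<D_j(M)-5/M\le\hat D_j-3/M\le D_j,\tag{6}$$
and the epoch reaches Step 3.

The chosen triple has $G_j\ge\hat D_j-2/M$. Conditionally on the pilot, $Z_j$ thus has mean
$$\frac{T_jG_j}{m+1}\ge\ell\,\frac{\hat D_j-2/M}{\hat D_j-3/M}\ge\ell+\frac{\ell}{MD_j}$$
and variance at most $T_jM^2\le CM^4\ell$. Chebyshev's inequality gives $\mathbb P(Z_j<\ell)\le CM^6/\ell$.

Altogether, for large ℓ, an epoch fails to stop with probability at most $C\ell^{-3/20}$, whatever the past. Epoch lengths grow polynomially in $r$, so $\mathbb E_\nu\tau<\infty$ for every δ.

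**Regret and sample complexity.** Let $L=\log(2/\delta)\to\infty$. The expected number of rounds after the first epoch is at most
$$\sum_{r\ge2}(CL^{-3/20})^{r-1}\,C(rL)^{11/10}=O(L^{19/20}).$$
The event that the first pilot is inaccurate also contributes $O(L^{19/20})$ expected rounds, and that pilot itself takes $O(\sqrt L)$ rounds.

After an accurate pilot, (6) shows that Step 3 pulls arm $j>1$ an expected $T_j/(m+1)\le(1+o(1))L/D_j$ times. Hence
$$\mathbb E_\nu R(\tau)\le(1+o(1))I_{\mathcal M}(\nu)L,\qquad\mathbb E_\nu\tau\le(1+o(1))\,(M(L)+1)\,L\sum_{j>1}D_j^{-1}.$$
Theorem 2 gives the matching lower bound on the regret. ∎

## Appendix F. Proof of Proposition 8

The impossibility follows from Theorem 4(b) and Remark 5. For the policy, take $T$ large and put $\ell=\log T$ and $\eta=\ell^{-1/8}$.

1. Pull both arms $\lceil\sqrt\ell\,\rceil$ times. Let $a$ be the arm with the larger empirical mean. Let $b$ be the larger of η and the empirical gap.
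2. Pull $a$ another $\lceil\ell^2\rceil$ times, obtaining a mean $\hat\mu$ and an empirical distribution function $\hat F$.
3. Pull the other arm $n=\lceil2(1+\sqrt\eta)\ell/b^2\rceil$ times. Over these pulls, compute $Z=\sum_t\big(b(\hat\mu-\eta-X_t)-b^2/2\big)$.
4. Commit to $a$ if $Z\ge\ell$ and $\hat F$ is uniformly within η of the $N(\hat\mu,1)$ distribution function.
5. Otherwise, pull each arm $\lceil\ell^2\rceil$ more times and split its samples into $\lceil8\ell\rceil$ equal blocks, discarding any remainder. Commit to the arm with the larger median of block means.

These steps take $O(\ell^2)$ rounds. Fix $(P,Q)\in\mathcal M$ with gap $\Delta>0$. We show that a wrong commitment has probability $O(1/T)$, which gives the first property.

In Step 5, for large $T$, each block mean errs by $\Delta/2$ or more with probability at most $\frac14$. By Hoeffding's inequality, each median does so with probability at most $e^{-\ell}$.

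For Step 4, suppose that arm $a$ has the inferior law $P$. If $P$ is not a unit-variance Gaussian, it has positive Kolmogorov distance from that family. The check on $\hat F$ then passes with probability $e^{-\Omega(\ell^2)}$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

If instead $P=N(\mu,1)$, then $\hat\mu-\eta\le\mu$ except with probability $e^{-\ell^2\eta^2/2}=o(1/T)$. The function $e^{-bx}$ is an increasing limit of nonnegative, nonincreasing convex functions of linear growth. Second-order dominance therefore gives
$$\mathbb E_Qe^{b(\mu-X)-b^2/2}\le\mathbb E_Pe^{b(\mu-X)-b^2/2}=1.$$
By Markov's inequality, the event $\{Z\ge\ell,\ \hat\mu-\eta\le\mu\}$ has probability at most $1/T$.

Finally, consider a unit-variance Gaussian instance. Outside an event of probability $e^{-\Omega(\ell^{1/4})}$, we have $a=1$, $|b-\Delta|\le\eta$ and $|\hat\mu-\mu_1|\le\eta/2$, and the check on $\hat F$ passes. Then $Z$ is conditionally Gaussian with variance $O(\ell)$ and mean at least
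$$(1+\sqrt\eta)(1-5\eta/b)\,\ell\ge(1+\sqrt\eta/2)\,\ell.$$
So $Z<\ell$ has probability $e^{-\Omega(\eta\ell)}$. Exploration on the exceptional events costs $o(1)$, and wrong commitments cost $O(1)$. The remaining regret is $\Delta(\lceil\sqrt\ell\,\rceil+n)=(2/\Delta+o(1))\ell$, and $I^*=2/\Delta$. ∎
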